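\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand\oi{[0,1]}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm{d}}
\newcommand\Hol[1]{H\"older$(#1)$}
\newcommand\cD{\mathcal D}
\newcommand\cS{\mathcal S}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\title[Rough graphons in higher dimensions]
{Can rough graphons be represented by smooth graphons in higher dimensions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Janson and Olhede showed that the latent dimension of a graphon can be
lowered if its smoothness is lowered in the same proportion. We ask whether
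this trade can be reversed. In general it cannot, but the failure is confined
to an arbitrarily small fraction of the vertices: for $\alpha\le1$ and
$s>\alpha$, every \Hol{\alpha} graphon on $\oi^d$ is a $(1-\eps)$-part of a
\Hol{s} graphon on $\oi^D$ if and only if $s/D<\alpha/d$.

If the roughness comes from the distribution of the latent positions, no
exceptional vertices are needed. For $s>1$ and $D>ds$, every measurable
density on $\oi^d$ that is bounded away from $0$ and $\infty$ is the image of
Lebesgue measure on $\oi^D$ under a \Hol{s} map. For the dot product graphon
with a generic continuous latent density, $D>ds$ is also necessary.
\end{abstract}

\maketitle

\section{Introduction}

A graphon is a symmetric measurable function $W:\cS^2\to\oi$, where $\cS$ is a
probability space. It defines a random graph: the vertices get independent
latent positions in $\cS$, and $W$ gives the probabilities of the edges.
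Graphons that define the same random graphs are called equivalent; see
\cite{Lovasz}. Non-parametric network analysis usually assumes that $W$ has a
certain smoothness on a cube \cite{Gao,Xu}. The cube is not observed, so what
is really assumed is that \emph{some} equivalent graphon has this smoothness.

Janson and Olhede \cite{JO} compared such assumptions in different dimensions.
Using a Peano curve, they showed that a \Hol{\alpha} graphon on $\oi^d$,
$\alpha\le1$, is equivalent to a \Hol{\alpha/d} graphon on $\oi$, and they
proved that this exponent is optimal. Maps between cubes of other dimensions,
with the analogous sharp H\"older exponent, were found recently by Badger and
Palmer \cite{BP} and Shchepin \cite{Shchepin}. All these results give up
smoothness in order to lower the dimension of the domain.

We consider the opposite direction. \emph{Can a graphon be made smoother by
giving each vertex more latent variables, and if so, how many are needed?}
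The Peano curve suggests that the ratio of smoothness to dimension should
decide, but it has no continuous inverse, and a simple example shows that the
literal converse is false. We prove that the ratio nevertheless does decide,
in two senses. For arbitrary H\"older graphons, it decides whether the
smoothness can be raised after adding a small fraction of new vertices
(Theorem~\ref{T1} and Example~\ref{E1}). For latent position models
\cite{Hoff,Athreya} with a smooth kernel and a rough latent density, it decides
whether the smoothness can be raised without changing the random graph at all
(Theorems~\ref{T2} and~\ref{T3}). In both cases the threshold is exact, and
equality is excluded.

The second answer is a statement about the regularity of transport maps. In
equal dimensions, Dacorogna and Moser \cite{DM} construct maps that have one
derivative more than the density. A density that is only continuous need not
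be the Jacobian of a bi-Lipschitz map \cite{BK,McMullen}. For densities that
are only bounded above and below, Dahal et al.\ \cite{Dahal} use one extra
variable and obtain a piecewise H\"older map with some exponent less than $1$.
Theorem~\ref{T2} gives, for such densities on a cube, any finite number of
derivatives, with the smallest possible number of variables. Our constructions
use maps that are flat on a Cantor set and map it onto a large set. This idea
is due to Whitney \cite{Whitney}; see also Kaufman \cite{Kaufman}. The new
difficulty is to prescribe the image \emph{measure}, including the contribution
from the gaps of the Cantor set. We also use successive conditioning in the
manner of Knothe \cite{Knothe}, and a density point argument of the kind used
for the borderline cases of Sard's theorem \cite{Bates,Moreira}.

For statistics, the results show how little is gained by assuming many
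derivatives when the latent dimension is large. Graphons with $s$ derivatives
on $\oi^D$ can reproduce, on all but an arbitrarily small fraction of the
vertices, any \Hol{\beta} model on $\oi$ with $s/D<\beta\le1$, including the
nowhere differentiable ones. Moreover, when $D>ds$, a smooth representation on
$\oi^D$ implies no continuity at all of a $d$-dimensional latent density.

\section{Notation and main results}

For $s>0$, let $r:=\lceil s\rceil-1$. A function on a closed cube is
\emph{\Hol{s}} if it is $r$ times continuously differentiable, up to the
boundary, and its derivatives $g$ of order $r$ satisfy
$|g(x)-g(y)|\le C|x-y|^{s-r}$. These functions form a Banach space with the
usual norm. Cubes carry Lebesgue measure $|\cdot|$ unless another measure is
named, and the \emph{law} of a map on $\oi^D$ is the image of this measure.
If $\varphi$ is measure-preserving, the pull-back
$W^\varphi(x,y):=W(\varphi(x),\varphi(y))$ is equivalent to $W$.

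We say that $W$ is a \emph{$p$-part} of a graphon $W'$ on $\oi^D$ if there is
a set $A$ with $|A|\ge p>0$ such that the restriction of $W'$ to $A$, with
normalized Lebesgue measure, is equivalent to $W$. In the random graph given by
$W'$, the vertices with positions in $A$ then induce the random graph given by
$W$.

\begin{theorem}\label{T1}
Let $W$ be a \Hol{\alpha} graphon on $\oi^d$, where $d\ge1$ and
$0<\alpha\le1$. If $s/D<\alpha/d$, then for every $\eps\in(0,1)$, $W$ is a
$(1-\eps)$-part of a \Hol{s} graphon on $\oi^D$.
\end{theorem}

When smoothness is to be gained, neither $\eps$ nor the strict inequality can
be dispensed with.

\begin{example}\label{E1}
Let $d\ge1$ and $0<\alpha\le1$, and consider the \Hol{\alpha} graphon
\[
 W(x,y):=\bigl(|x-y|/\sqrt d\,\bigr)^\alpha,\qquad x,y\in\oi^d.
\]
In Section~\ref{Spf} we prove the following for every $s>\alpha$ and $D\ge1$.
\begin{enumerate}
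\item[(i)] $W$ is not equivalent to a \Hol{s} graphon on $\oi^D$.
\item[(ii)] If $W$ is a $p$-part of a \Hol{s} graphon on $\oi^D$, for some
$p>0$, then $s/D<\alpha/d$.
\end{enumerate}
\end{example}

In this example the kernel itself is rough. Our main result shows that
roughness of the latent density can be removed completely.

\begin{theorem}\label{T2}
Let $d\ge1$, $s>1$ and $D>ds$. Every measurable probability density $\rho$ on
$\oi^d$ that is bounded away from $0$ and $\infty$ is the law of a \Hol{s} map
$\varphi:\oi^D\to\oi^d$.

Consequently, every \Hol{s} graphon on the probability space
$(\oi^d,\rho\dd x)$ is equivalent to a \Hol{s} graphon on $\oi^D$.
\end{theorem}

The dot product graphon, which gives the sharpness of the reduction in
\cite{JO}, also gives the sharpness of Theorem~\ref{T2}.

\begin{theorem}\label{T3}
Let $d\ge1$. Among the positive continuous probability densities on $\oi^d$,
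with the uniform metric, there is a dense $G_\delta$ set of densities $\rho$
with the following property. For all $s>1$ and $D\ge1$, the graphon
$W(x,y):=x\cdot y/d$ on $(\oi^d,\rho\dd x)$ is equivalent to a \Hol{s} graphon
on $\oi^D$ if and only if $D>ds$.
\end{theorem}

\begin{example}\label{E2}
Take $d=1$ and $\rho$ as in Theorem~\ref{T3}, and let $f$ be the inverse of its
distribution function. The Chung--Lu graphon $f(x)f(y)$ is a $C^1$ graphon on
$\oi$ and a pull-back of $W$. For each integer $j\ge2$, it has a $C^j$
representation on $\oi^{j+1}$ but none on $\oi^j$. Thus every additional latent
variable gives exactly one more derivative, and no cube gives infinitely many.
\end{example}

\section{Proofs}\label{Spf}

The negative results use two known theorems. We state the first in the form
given in \cite[Proposition 3.1]{JO}; the second is the case of rank $0$ of the
main theorem in \cite{Moreira}.

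\begin{proposition}[Borgs, Chayes and Lov\'asz \cite{BCL}]\label{P1}
If $W_1$ and $W_2$ are equivalent graphons, then there are a graphon $U$ on
some probability space and measure-preserving maps $\varphi_1,\varphi_2$ into
that space with $W_1=U^{\varphi_1}$ and $W_2=U^{\varphi_2}$ a.e.
\end{proposition}

\begin{proposition}[Moreira \cite{Moreira}]\label{P2}
Let $s>1$, and let $F$ be a locally \Hol{s} map from an open subset of
$\mathbb R^D$ to $\mathbb R^d$. Then the image of $\{x:\nabla F(x)=0\}$ has
$D/s$-dimensional Hausdorff measure zero.
\end{proposition}

We also use an elementary interpolation bound. If $\Lambda\ge1$ and the
derivatives of order $j$ of a function $g$ on a cube are bounded by
$a\Lambda^j$ for $0\le j\le r+1$, then
\begin{equation}\label{interp}
 \|g\|_{\text{H\"older}(s)}\le Ca\Lambda^s.
\end{equation}

Both positive results are built on the following Cantor set. Fix an integer
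$k\ge2$ and $0<\eps\le1/4$, and put $\eps_n:=\eps/(n+1)^2$. The interval $\oi$
has level $0$. An interval $J$ of level $n$ contains $k$ disjoint closed
intervals of level $n+1$, its \emph{children}. They have length
$(1-\eps_n)|J|/k$ and are numbered $0,\dots,k-1$ from the left. An endpoint of
$J$ is \emph{inner} if it is not $0$ or $1$. We place the children so that they
cover the endpoints of $J$ that are not inner, avoid the inner ones, and leave
gaps in $J$ of equal length. Intervals of level $n$ have length between
$k^{-n}/2$ and $k^{-n}$.

A \emph{box} of level $n$ is a product of $D$ intervals of level $n$. Its
children are indexed by digits $(a_1,\dots,a_D)$, and its \emph{inner faces}
are those given by inner endpoints. Let $A_n$ be the union of the boxes of
level $n$, and $A:=\bigcap_nA_n$. Then
\[
 |A|=\prod_{n\ge0}(1-\eps_n)^D\ge1-2D\eps.
\]

When we work on a single interval or box, we use \emph{normalized}
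coordinates, in which it is $\oi$ or $\oi^D$. The gaps of an interval $J$ of
level $n$ then have length between $4w_n$ and $\eps_n$, where
$w_n:=\eps_n/(4k+4)$. The \emph{end zones} of $J$ are the closed subintervals
of length $w_n$ at its inner endpoints. Choose smooth functions
$\zeta,\chi_0,\dots,\chi_{k-1}:J\to\oi$, with derivatives of order $j$ of size
$O(w_n^{-j})$, such that:
\begin{itemize}
\item $\zeta=0$ near the inner endpoints, and $\zeta=1$ outside the end zones;
\item $\chi_a=1$ on child number $a$, and $\chi_a=0$ at distance more than
$w_n$ from it;
\item all $\chi_a$ have the same integral over $J$.
\end{itemize}
For the last condition, use transitions of half the width for the children
that border two gaps. The supports of the $\chi_a$ are disjoint from each
other and from the end zones.

We write $P(n)$ for a polynomial in $n$, which may change from line to line and
may depend on the fixed parameters, including $\eps$. Maps on boxes of level
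$n$ are \emph{tame} if, in normalized coordinates, their derivatives of order at
most $r+1$ are bounded by $P(n)$.

\begin{proof}[Proof of Theorem~\ref{T1}]
By \cite[Theorem 2.1]{JO}, we may assume that $W$ is a \Hol{\beta} graphon on
$\oi$, with $\beta:=\alpha/d>s/D$. Use the Cantor set with $k=2$. It suffices to
obtain $W$ as an $|A|$-part, since $|A|\to1$ as $\eps\to0$.

Assign to each box $R$ of level $n$ a closed interval $I_R\subseteq\oi$ of
length $2^{-nD}$, so that the intervals of the children of $R$ tile $I_R$. Pick
$t_R\in I_R$. For $x\in A$, let $\pi(x)$ be the common point of the intervals
$I_R$ with $x\in R$. All boxes of a given level meet $A$ in the same measure,
so $\pi$ maps normalized Lebesgue measure on $A$ to Lebesgue measure on $\oi$.

If $R'$ is the child of $R$ with digits $(a_i)$, let
$\eta_{R'}(x):=\prod_i\chi_{a_i}(x_i)$ on $R$, and $\eta_{R'}:=0$ elsewhere.
This is a smooth function on $\oi^D$. Define measures on $\oi$ by
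$\mu_0(x):=\delta_{t_{\oi^D}}$ and
\[
 \mu_{n+1}(x):=\mu_n(x)+\sum_{R'}\eta_{R'}(x)\,(\delta_{t_{R'}}-\delta_{t_R}),
\]
where $R'$ runs through the boxes of level $n+1$ and $R$ is the parent of $R'$.
The terms of the sum have disjoint supports. By induction, $\mu_n(x)$ is a
probability measure, equal to $\delta_{t_R}$ when $x$ lies in a box $R$ of
level $n$. Its derivatives of order $j\le r+1$ have total variation at most
$P(n)2^{nj}$. Hence
\[
 W_n(x,y):=\iint W\dd\mu_n(x)\dd\mu_n(y)
\]
is a smooth graphon, and $W_{n+1}-W_n$ equals
\[
 \iint W\dd(\mu_{n+1}-\mu_n)(x)\dd\mu_{n+1}(y)
 +\iint W\dd\mu_n(x)\dd(\mu_{n+1}-\mu_n)(y).
\]
We have $|W(t_{R'},u)-W(t_R,u)|\le C2^{-nD\beta}$ for all $u$. Thus the
derivatives of order $j$ of $W_{n+1}-W_n$ are at most $P(n)2^{-nD\beta+nj}$.
By \eqref{interp} and $s<D\beta$, the sequence $W_n$ converges to a \Hol{s}
graphon $W'$. On $A\times A$ we have $W'=W^\pi$.
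\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{E1}]
Let $W'$ be \Hol{s} on $\oi^D$, and suppose that its restriction to a set $E$ of
positive measure is equivalent to $W$. Put $\Delta:=(W')^{1/\alpha}$. By
Proposition~\ref{P1}, two properties of the Euclidean distance carry over to
$\Delta$. The triangle inequality holds for a.e.\ triple in $E$, and for a.e.\
$x\in E$,
\begin{equation}\label{ball}
 0<|\{y\in E:\Delta(x,y)\le t\}|\le Ct^d\qquad\text{for all }t>0.
\end{equation}
Let $E_0$ be the set of density points $x\in E\cap(0,1)^D$ that satisfy
\eqref{ball}; thus $|E\setminus E_0|=0$. By continuity, $\Delta$ satisfies the
triangle inequality everywhere on $E_0$, and hence so does $W'=\Delta^\alpha$.
Since $\Delta(x,x)\le2\Delta(x,y)$, \eqref{ball} gives $W'(x,x)=0$ on $E_0$.

We claim that, with $\gamma:=s/\alpha>1$,
\begin{equation}\label{flat}
 \Delta(x,y)\le C|x-y|^\gamma,\qquad x,y\in E_0.
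\end{equation}
This is immediate for $s\le1$, so let $s>1$ and $x\in E_0$. The function
$W'(\cdot,x)$ has a minimum at $x$. Hence, for $y,z\in E_0$,
\[
 |W'(y,z)-W'(x,z)|\le W'(y,x)=o(|y-x|)\qquad\text{as }y\to x.
\]
As $x$ is a density point, the gradient of $W'(\cdot,z)$ vanishes at $x$. A
$C^1$ function that vanishes on $E_0$ has zero gradient on $E_0$, so all
derivatives of $W'(\cdot,z)$ of orders $1,\dots,r$ vanish on $E_0$. Taylor's
formula with $z=x$ yields \eqref{flat}.

(i) If $|E|=1$, then \eqref{flat} and the triangle inequality hold on the whole
cube. Dividing a segment into $N$ equal parts gives $\Delta\le CN^{1-\gamma}$
for every $N$. Thus $\Delta=0$, contrary to \eqref{ball}.

(ii) Fix $x\in E_0$ and $N\ge1$. For small $t$, every ball of radius $t/N$ with
centre in $B(x,t)$ meets $E_0$. Any $y\in E_0\cap B(x,t)$ can therefore be
reached from $x$ in $N$ steps within $E_0$, each of length at most $3t/N$. So
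$\Delta(x,y)\le CN^{1-\gamma}t^\gamma$, with $C$ independent of $N$. As $N$ is
arbitrary, \eqref{ball} shows that $|E\cap B(x,t)|=o(t^{\gamma d})$ as $t\to0$.
This measure is of order $t^D$, and thus $D>\gamma d$.
\end{proof}

We turn to Theorem~\ref{T2}. We first construct maps under which the gaps of
the Cantor set contribute a uniformly small density. We then deform the cube so
that the Cantor set contributes a prescribed density $\sigma$. Finally, a fixed
point argument chooses $\sigma$ so that the two contributions add up to $\rho$.

Choose $b\in(0,1)$ with $2b\le\rho\le1/(2b)$, and put $\kappa:=b^2$. Let $\cD$
be the set of probability densities $\sigma$ on $\oi^d$ with
$b\le\sigma\le1/b$. For an integer $q$, put
\[
 k:=q^d,\qquad L:=q^{D-d},\qquad M:=kL=q^D.
\]
Since $D>ds>d$, we can fix $q$ so large that $L\ge4$, $M\ge8$ and
\begin{equation}\label{gain}
 M>(k/\kappa)^s.
\end{equation}
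We use the Cantor set with this $k$; the parameter $\eps$ is chosen at the end.

We call $x_1,\dots,x_d$ \emph{active} and the other coordinates \emph{passive}.
Since $k^{D-d}=L^d$, we can fix a bijection from the passive digits
$(a_{d+1},\dots,a_D)$ to the vectors $(e_1,\dots,e_d)\in\{0,\dots,L-1\}^d$. To
each box $R=J_1\times\dots\times J_D$ of level $n$ we assign a \emph{cell}
$V_R=I_1\times\dots\times I_d$ of side $M^{-n}$. The cell at level $0$ is
$\oi^d$. To get the cell of a child, divide each $I_i$ into $M$ equal parts,
numbered from $0$, and take part number $a_iL+e_i$. The cells of the children
of $R$ tile $V_R$. By induction,
\begin{equation}\label{attach}
 0\in I_i\implies0\in J_i,\qquad 1\in I_i\implies1\in J_i .
\end{equation}
Let $3V_R$ be the concentric cube with three times the side. For maps from $R$
to $\mathbb R^d$, we normalize the target coordinates too, so that $V_R=\oi^d$.

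\begin{lemma}\label{LG}
There are smooth maps $G_n:\oi^D\to\oi^d$, with $G_{n+1}=G_n$ outside $A_n$,
such that the following hold for each box $R$ of level $n$.
\begin{enumerate}
\item[(i)] $G_n$ and $G_{n+1}$ map $R$ into $3V_R$, and are tame on $R$.
\item[(ii)] The image under $G_{n+1}$ of Lebesgue measure on
$R\setminus A_{n+1}$ has a density at most $B\eps_n$, where $B$ does not depend
on $n$, $R$ or $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $c>0$ and the constants implicit in $\asymp$ and $O$ do not
depend on $n$, $R$ or $\eps$. Fix a smooth non-increasing function $\psi$ with
$\psi(t)=1-t/2$ for $t\le1$ and $\psi(t)=0$ for $t\ge2$. The \emph{profile} from
$J_i$ to $I_i$ is, in normalized coordinates,
\[
 f_i(t):=t-\psi(t/w_n)+\psi\bigl((1-t)/w_n\bigr),
\]
where the second term is omitted if the left endpoint of $J_i$ is not inner,
and the third if the right endpoint is not inner. Then $f_i'\ge1$ and
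$-1\le f_i\le2$. On the end zones, $f_i$ is affine with slope
$\asymp1/\eps_n$. Its values are at most $-1/4$ on the left zone and at least
$5/4$ on the right zone. By \eqref{attach}, in the original coordinates $f_i$
takes its values in $\oi$.

We construct $G_n$ inductively so that
$G_n(x)=f(x):=(f_1(x_1),\dots,f_d(x_d))$ on every box $R$ of level $n$. Thus
$G_0$ is the projection to the active coordinates.

For $0\le e<L$ we define an increasing function $T_{i,e}$ on $J_i$. On the end
zones it equals $f_i$. On child number $a$, it equals the profile from this
child to part number $aL+e$ of $I_i$, whose values lie in
$[(aL+e-1)/M,(aL+e+2)/M]$. The remaining intervals have length $\asymp\eps_n$.
Across each of them, $T_{i,e}$ must rise by an amount between $1/M$ and $3$,
because $L\ge4$ and $M\ge8$. The adjoining pieces are affine near the junctions,
with slopes $\asymp1/\eps_n$. If we rescale such an interval and its rise to
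$1$, the two end slopes lie in a fixed compact subset of $(0,\infty)$. We can
thus fill in $T_{i,e}$ smoothly, with derivatives of order $j$ of size
$O(\eps_n^{-j})$, so that
\begin{equation}\label{steep}
 T_{i,e}'\ge c\ \text{ on }J_i,\qquad
 T_{i,e}'\ge c/\eps_n\ \text{ on the gaps of }J_i .
\end{equation}
The values of $T_{i,e}$ lie in $[-1,2]$, and in $\oi$ in the original
coordinates, since this is true at the two endpoints.

For $x\in R$, there is at most one choice of passive digits with
$\prod_{i>d}\chi_{a_i}(x_i)\ne0$. If there is none, put $G_{n+1}(x):=f(x)$.
Otherwise let $(e_i)$ correspond to these digits, write $T_i:=T_{i,e_i}$ and
$T(x):=(T_1(x_1),\dots,T_d(x_d))$, and put
\[
 G_{n+1}:=(1-\eta)f+\eta T,\qquad
 \eta(x):=\prod_{i\le d}\zeta(x_i)\prod_{i>d}\chi_{a_i}(x_i).
\]
This agrees with $G_n$ near the inner faces of $R$, so it extends smoothly by
$G_n$ outside $A_n$. On each child of $R$ we have $\eta=1$, and $G_{n+1}$ has the
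required form. Statement (i) is clear.

For (ii), fix the passive coordinates $z$, and regard $G_{n+1}$ as a map of the
active ones. This map is injective. Indeed, its $i$th component shows whether
$x_i$ lies in an end zone, and if so it determines $x_i$. These coordinates
determine $\eta$, and then the other coordinates are determined by
monotonicity.

The Jacobian matrix is the sum of the diagonal matrix with entries
$\lambda_i:=(1-\eta)f_i'+\eta T_i'\ge c$ and the rank one matrix
$((T_i-f_i)\partial_j\eta)_{i,j}$. The latter has zero diagonal, since $T_i=f_i$
on the end zones and $\zeta=1$ outside them. So the determinant is
$\prod_i\lambda_i\ge c$.

The $z$ with some coordinate in a gap form a set of measure at most $D\eps_n$,
and therefore contribute a density $O(\eps_n)$. For any other $z$, and
$x\notin A_{n+1}$, some active $x_i$ lies in a gap. Either some active $x_j$
lies in an end zone, and then $\lambda_j=f_j'\ge c/\eps_n$; or $\eta=1$, and
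then $\lambda_i\ge c/\eps_n$ by \eqref{steep}. The determinant is thus at least
$c/\eps_n$, and these $z$ too contribute a density $O(\eps_n)$. Returning to the
original coordinates multiplies the density by $|R|/|V_R|=|A_n|\le1$.
\end{proof}

For $\sigma\in\cD$, let $\sigma_R$ be the average of $\sigma$ over $V_R$.

\begin{lemma}\label{LU}
For $\sigma\in\cD$, there are diffeomorphisms $u_n$ of\/ $\oi^D$, equal to the
identity outside $A_n$, such that the following hold for each box $R$ of level
$n$, with $U_n:=u_0\circ\dots\circ u_{n-1}$.
\begin{enumerate}
\item[(i)] $u_n(R)=R$, the Jacobian of $u_n$ is at most $\kappa^{-D}$, and
$u_n^{-1}$ is tame on $R$, uniformly in $\sigma$.
\item[(ii)] On $R$, the map $U_n$ is affine, with a diagonal matrix whose
entries are at least $\kappa^n$ and whose determinant is $\sigma_R$.
\end{enumerate}
Moreover, $u_n$ depends continuously, in the uniform norm, on the averages of
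$\sigma$ over the cells of level $n+1$.
\end{lemma}

\begin{proof}
Fix $R$. Let $\sigma[a_1,\dots,a_i]$ be the mean of $\sigma_{R'}$ over the
children $R'$ whose digits begin with $a_1,\dots,a_i$; for $i=0$ this is
$\sigma_R$. Put
\[
 p(a_1,\dots,a_i):=\sigma[a_1,\dots,a_i]/\sigma[a_1,\dots,a_{i-1}]
 \in[\kappa,1/\kappa].
\]
The mean of these numbers over $a_i$ is $1$. Let $v_i$ be the map on $R$ that
changes only the coordinate $x_i$, and adds to it
\[
 \prod_{j>i}\zeta(x_j)\sum_{a_1,\dots,a_i}\bigl(p(a_1,\dots,a_i)-1\bigr)
 \prod_{j<i}\chi_{a_j}(x_j)\int_0^{x_i}\chi_{a_i}(t)\dd t .
\]
Since the $\chi_a$ have equal integrals, this vanishes when $x_i$ is an endpoint
of $J_i$ or lies in an end zone. The derivative of the new coordinate with
respect to $x_i$ lies between $1$ and one of the numbers $p(\dots)$, and hence
in $[\kappa,1/\kappa]$. So $v_i$ is a diffeomorphism of $R$. It is the identity
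near the inner faces, and it never moves $x_i$ into an end zone. It is tame and
has Jacobian at least $\kappa$, so its inverse is tame too.

Define $u_n:=v_1\circ\dots\circ v_D$ on $R$. Then (i) and the continuity hold.
Consider a point of the child $R'$ with digits $(a_i)$. When $v_i$ is applied,
the first $i$ coordinates are still unchanged and the others lie outside the end
zones. So $v_i$ acts on $x_i$ as an affine map with slope $p(a_1,\dots,a_i)$,
the same map for all points of $R'$. The product of the $D$ slopes is
$\sigma_{R'}/\sigma_R$, and (ii) follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
For $\sigma\in\cD$, define the smooth maps $\varphi_n:=G_n\circ U_n^{-1}$. Then
\[
 \varphi_{n+1}-\varphi_n=(G_{n+1}\circ u_n^{-1}-G_n)\circ U_n^{-1}
\]
vanishes outside $U_n(A_n)$. For $R$ of level $n$, the set $U_n(R)$ is a
rectangular box with sides at least $(\kappa/k)^n/2$. By Lemmas~\ref{LG}(i)
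and~\ref{LU}, the derivatives of order $j\le r+1$ of $\varphi_{n+1}-\varphi_n$
are at most $P(n)M^{-n}(k/\kappa)^{nj}$. By \eqref{interp} and \eqref{gain},
$\varphi_n$ converges to a \Hol{s} map $\varphi_\sigma:\oi^D\to\oi^d$.
Lemma~\ref{LG}(i) also gives
\begin{equation}\label{unif}
 \|\varphi_\sigma-\varphi_n\|_\infty\le CM^{-n}
 \qquad\text{for all }\sigma\in\cD .
\end{equation}

We compute the law of $\varphi_\sigma$. The sets $U_n(A_n)$ decrease, and the
difference of two consecutive ones is $U_{n+1}(A_n\setminus A_{n+1})$. On this
difference, $\varphi_\sigma=G_{n+1}\circ U_{n+1}^{-1}$. The Jacobian of
$U_{n+1}$ on $A_n$ is at most $b^{-1}\kappa^{-D}$, and a.e.\ point lies in at
most $3^d$ of the cubes $3V_R$ of level $n$. By Lemma~\ref{LG}, the difference
therefore contributes a density at most $B'\eps_n$, where
$B':=3^db^{-1}\kappa^{-D}B$ does not depend on $\eps$ or $\sigma$.

On the other hand, a box $R$ of level $n$ satisfies
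\[
 |U_n(R)|=\sigma_R|R|=|A_n|\int_{V_R}\sigma ,
\]
and $\varphi_\sigma$ maps $U_n(R)$ to within $O(M^{-n})$ of $V_R$. Hence the
image of Lebesgue measure on $U_n(A_n)$ converges weakly to $|A|\sigma$. We
conclude that the law of $\varphi_\sigma$ has the density
\begin{equation}\label{law}
 |A|\sigma+g_\sigma,\qquad\text{where}\quad
 0\le g_\sigma\le B'\sum_n\eps_n\le2B'\eps .
\end{equation}

Now choose $\eps$ so small that $2B'\eps\le b$ and $|A|\ge1/2$, and define
\[
 \Theta(\sigma):=(\rho-g_\sigma)/|A| .
\]
Then $b\le\Theta(\sigma)\le1/b$. Also $\int\Theta(\sigma)=1$, because
$\int g_\sigma=1-|A|$. So $\Theta$ maps $\cD$ into itself. In the weak topology
of measures, $\cD$ is compact and convex. The averages $\sigma_R$ are continuous
on $\cD$, since the densities are uniformly bounded. Thus each $\varphi_n$ is
continuous as a function of $\sigma$, in the uniform norm, and by \eqref{unif}
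so is $\varphi_\sigma$. Its law is therefore weakly continuous in $\sigma$, and
by \eqref{law} so is $\Theta$.

By the Schauder--Tychonoff theorem, $\Theta$ has a fixed point $\sigma$. By
\eqref{law}, the corresponding map $\varphi_\sigma$ has law $\rho$. The
statement about graphons follows by taking the pull-back, since for $s>1$ a
composition of \Hol{s} maps is \Hol{s}.
\end{proof}

For Theorem~\ref{T3} we need an obstruction that can be read off from the
density. Let $h:\oi^d\to\oi$ be Lipschitz and not identically zero. For
$m\ge1$, put $N:=2^m$ and $\xi_j:=(1,j,\dots,j^{d-1})$, and define
\[
 \Phi_{h,m}(\rho):=\sum_{j=1}^m
 \Bigl|\int_{\oi^d}h(y)\rho(y)\,e^{\mathrm iN\xi_j\cdot y}\dd y\Bigr| .
\]
The point is that a non-zero vector can be nearly orthogonal to at most $d-1$
of the $\xi_j$.

\begin{lemma}\label{LF}
Let $\rho$ be the law of a \Hol{s} map $\varphi:\oi^D\to\oi^d$, where $s>1$. If
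$\nabla\varphi\ne0$ on $\varphi^{-1}(\operatorname{supp}h)$, then
$\sup_m\Phi_{h,m}(\rho)<\infty$.
\end{lemma}

\begin{proof}
We may assume $s\le2$. Fix $\theta\in(1/s,1)$, and divide $\oi^D$ into cubes $Q$
of side $\delta:=1/\lceil N^\theta\rceil$. Write each integral in
$\Phi_{h,m}(\rho)$ as
$\sum_Q\int_Qh(\varphi)\,e^{\mathrm iN\xi_j\cdot\varphi}$. Only cubes containing
a point $x_Q\in\varphi^{-1}(\operatorname{supp}h)$ contribute. On such a cube,
replace $h(\varphi)$ by its value at $x_Q$, and replace $\varphi$ in the exponent
by its affine approximation at $x_Q$. The total error, over all $Q$ and $j$, is
$O(m\delta+m^dN\delta^s)=o(1)$.

By compactness, some column $v$ of $\nabla\varphi(x_Q)$ has $|v|\ge c>0$, with
$c$ independent of $Q$ and $m$. Integrating first in the corresponding
coordinate, we see that the modified integral over $Q$ has modulus at most
\[
 |Q|\min\Bigl(1,\frac{2}{N\delta\,|\xi_j\cdot v|}\Bigr).
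\]
Now $\xi_j\cdot v$ is a polynomial in $j$ of degree less than $d$, with
coefficient vector $v$. By Lagrange interpolation,
$|\xi_j\cdot v|\ge c'm^{1-d}$ for all but at most $d-1$ of the integers
$j\in[1,m]$. Summing over $j$ and $Q$ gives
\[
 \Phi_{h,m}(\rho)\le d-1+O\bigl(m^d/(N\delta)\bigr)+o(1)=d-1+o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{LD}
Let $\rho$ be a probability density on $\oi^d$. If the graphon $W=x\cdot y/d$
on $(\oi^d,\rho\dd x)$ is equivalent to a \Hol{s} graphon $W'$ on $\oi^D$, then
$\rho$ is the law of a \Hol{s} map $\oi^D\to\oi^d$.
\end{lemma}

\begin{proof}
The matrix $\Sigma:=\int yy^{\mathsf T}\rho(y)\dd y$ is invertible, and
$g(y):=d\,\Sigma^{-1}y$ satisfies $\int W(x,y)g(y)\rho(y)\dd y=x$. By
Proposition~\ref{P1}, $W=U^{\varphi_1}$ and $W'=U^{\varphi_2}$ a.e., for a graphon
$U$ on some space $(\cS,\nu)$. Choose a bounded function $\bar g$ on $\cS$ such
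that $\bar g\circ\varphi_1$ is the conditional expectation of $g$ given
$\varphi_1$, and put $F(t):=\int U(t,t')\bar g(t')\dd\nu(t')$. Then
$F(\varphi_1(x))=x$ a.e., so $F$ has law $\rho$. The map
\[
 \varphi(x):=\int_{\oi^D}W'(x,y)\,\bar g(\varphi_2(y))\dd y
\]
is \Hol{s} and equals $F\circ\varphi_2$ a.e. Hence it has law $\rho$, and by
continuity all its values lie in $\oi^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
The condition $D>ds$ is sufficient by Theorem~\ref{T2}.

Each $\Phi_{h,m}$ is a continuous seminorm on the real Banach space $C(\oi^d)$.
By Khinchin's inequality, there are signs such that
\[
 \int h(y)\Bigl|\sum_{j=1}^m\pm e^{\mathrm iN\xi_j\cdot y}\Bigr|\dd y
 \ge c\sqrt m\int h .
\]
The real or the imaginary part of the sum accounts for at least half of this.
By duality, the norm of $\Phi_{h,m}$ tends to infinity with $m$. Fix a countable
family of functions $h$ such that every ball in $\oi^d$ contains the support of
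one of them. By the Banach--Steinhaus theorem, the functions $\rho$ with
\begin{equation}\label{generic}
 \sup_m\Phi_{h,m}(\rho)=\infty\qquad\text{for every $h$ in the family}
\end{equation}
form a dense $G_\delta$ set in $C(\oi^d)$. This set is invariant under
multiplication by positive constants. It therefore meets the set of positive
continuous probability densities in a dense $G_\delta$ subset.

Let $\rho$ be a density in this subset, and suppose that $W$ has a \Hol{s}
representation on $\oi^D$, with $s>1$ and $D\le ds$. By Lemma~\ref{LD}, $\rho$
is the law of a \Hol{s} map $\varphi$. Apply Proposition~\ref{P2} to the
restrictions of $\varphi$ to the interior of the cube and to each of its open
faces. Since $D/s\le d$, the compact set $\varphi(\{\nabla\varphi=0\})$ has
Lebesgue measure zero. It is thus disjoint from the support of some $h$ in the
family, and Lemma~\ref{LF} contradicts \eqref{generic}.
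\end{proof}

\begin{remark}
Example~\ref{E1} and Theorem~\ref{T2} show that roughness of the kernel and
roughness of the latent density behave differently when the dimension is
raised. We have not characterized all graphons that have an exact \Hol{s}
representation in some dimension. It would also be interesting to know how much
the threshold $D>ds$ can be lowered for densities that are \Hol{\gamma}, with
$0<\gamma<s-1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Athreya}
A. Athreya et al., Statistical inference on random dot product graphs: a
survey. \emph{J. Mach. Learn. Res.} \textbf{18} (2018), no.~226, 1--92.

\bibitem{BP}
M. Badger and K. Palmer, Space-filling surfaces: sharp H\"older continuous
parameterizations from squares to cubes. arXiv:2608.21246.

\bibitem{Bates}
S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem.
\emph{Proc. Amer. Math. Soc.} \textbf{117} (1993), 279--283.

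\bibitem{BCL}
C. Borgs, J. Chayes and L. Lov\'asz, Moments of two-variable functions and the
uniqueness of graph limits. \emph{Geom. Funct. Anal.} \textbf{19} (2010),
1597--1619.

\bibitem{BK}
D. Burago and B. Kleiner, Separated nets in Euclidean space and Jacobians of
biLipschitz maps. \emph{Geom. Funct. Anal.} \textbf{8} (1998), 273--282.

\bibitem{DM}
B. Dacorogna and J. Moser, On a partial differential equation involving the
Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}
\textbf{7} (1990), 1--26.

\bibitem{Dahal}
B. Dahal, A. Havrilla, M. Chen, T. Zhao and W. Liao, On deep generative models
for approximation and estimation of distributions on manifolds.
arXiv:2302.13183.

\bibitem{Gao}
C. Gao, Y. Lu and H. H. Zhou, Rate-optimal graphon estimation.
\emph{Ann. Statist.} \textbf{43} (2015), 2624--2652.

\bibitem{Hoff}
P. D. Hoff, A. E. Raftery and M. S. Handcock, Latent space approaches to social
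network analysis. \emph{J. Amer. Statist. Assoc.} \textbf{97} (2002),
1090--1098.

\bibitem{JO}
S. Janson and S. Olhede, Can smooth graphons in several dimensions be
represented by smooth graphons on $[0,1]$?\ arXiv:2101.07587.

\bibitem{Kaufman}
R. Kaufman, A singular map of a cube onto a square.
\emph{J. Differential Geom.} \textbf{14} (1979), 593--594.

\bibitem{Knothe}
H. Knothe, Contributions to the theory of convex bodies.
\emph{Michigan Math. J.} \textbf{4} (1957), 39--52.

\bibitem{Lovasz}
L. Lov\'asz, \emph{Large Networks and Graph Limits}. Amer. Math. Soc.,
Providence, RI, 2012.

\bibitem{McMullen}
C. T. McMullen, Lipschitz maps and nets in Euclidean space.
\emph{Geom. Funct. Anal.} \textbf{8} (1998), 304--314.

\bibitem{Moreira}
C. G. T. de A. Moreira, Hausdorff measures and the Morse--Sard theorem.
\emph{Publ. Mat.} \textbf{45} (2001), 149--162.

\bibitem{Shchepin}
E. V. Shchepin, On surfaces, that fill the space. arXiv:2610.36766.

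\bibitem{Whitney}
H. Whitney, A function not constant on a connected set of critical points.
\emph{Duke Math. J.} \textbf{1} (1935), 514--517.

\bibitem{Xu}
J. Xu, Rates of convergence of spectral methods for graphon estimation.
arXiv:1709.03183.

\end{thebibliography}

\end{document}
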